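# The Computational Price of Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally private learning when the norm that bounds the gradients is available only through an oracle. Under mutual-information privacy, we determine up to constants the tradeoff among the information that an unbiased channel leaks, the size of its output, and its number of oracle calls. In dimension $d$ and at privacy level $I^*\in[1/d,1]$, enlarging the unit ball by a factor of order $(d/I^*)^{1/2}$ always suffices, but the best factor attainable in polynomial time is of order $(d/I^*)^{2/3}$. Under $\alpha$-differential privacy, the cost of computation appears in the risk itself. There are norms for which $O(d/\alpha^2)$ individuals suffice to minimize a linear risk, while every polynomial-time protocol needs $d^{2-o(1)}/\alpha^2$. The exponent 2 is optimal.

## 1 Introduction

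In the local model of privacy, the owner of a datum must disguise it herself. A disguise is therefore useful only if she can compute it. For a cube or a Euclidean ball this is easy, since symmetry supplies a formula. For a less symmetric set, she may know little beyond how to optimize over it, and it is unclear whether she can find the other points among which she ought to hide.

We examine this issue in the framework of Duchi, Jordan and Wainwright [1]. A learner seeks $\theta\in\Theta\subset\mathbb R^d$ with small risk $\mathbb E[\ell(X,\theta)]$. Each owner holds a gradient in a convex set $C$ and reports an unbiased perturbation of it, lying in a larger set $D=MC$. Privacy is measured by the worst-case mutual information $I^*$ or by the differential privacy parameter $\alpha$. For the cube, [1] finds the optimal channels, with $M\asymp\sqrt{d/I^*}$ and $M\asymp\sqrt d/\alpha$. It concludes that privacy reduces the effective sample size from $n$ to $nI^*/d$ or $n\alpha^2/d$. Our question is the following.

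> *For a general norm, how much of the optimal performance survives when the channel has to be computed?*

### 1.1 Prior work

Optimal locally private mechanisms are well understood for specific balls [1, 2, 3]. For general sets, Hardt and Talwar [4] gave a central-model mechanism that runs from a separation oracle. Projection mechanisms were implemented by the Frank–Wolfe method in [5] and carried to the local model in [6, 7]. Our split of a vector into a coarse part and a short residual is modeled on the covering arguments of Błasiok et al. [6]. Mean estimation in general norms has also been studied for statistical queries [8, 9], where the lower bounds limit access to the data and leave the norm fully known.

Computational obstacles are known for specially designed Boolean classes under cryptographic assumptions, both for centrally private learning [10] and for statistical query learning [11]. Menart and Nikolov [12] bound the number of private gradient evaluations in Euclidean geometry. We know of no earlier lower bound on local privacy in terms of access to the geometry.

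Our lower bounds start from a classical fact: a long, randomly directed spike attached to a ball is invisible to an oracle algorithm (see Brieden et al. [13]). The new difficulty is that an owner sits at the tip of a spike, sees it, and can talk about it.

### 1.2 Our setting

We count oracle calls, so our lower bounds need no complexity assumption. The first result concerns the channels of [1]. With $q$ calls, the smallest radius attainable for all norms is

$$
M\asymp\min\Big\{\Big(\frac d{I^*}\Big)^{2/3},\ \frac{d}{\sqrt{I^*\log q}}\Big\}. \tag{1}
$$

Thus at $I^*=1$, an owner with $\exp(d^{2/3})$ calls does no better, up to constants, than one with polynomially many. She needs $\exp(\Omega(d))$ calls to reach the radius that suffices for the cube. We also determine the tradeoff when the support constraint is relaxed to a moment constraint, a variant proposed in [1, Section 6].

The second result concerns arbitrary sequentially interactive, differentially private protocols, with no requirement of unbiasedness or boundedness. For each small $\beta>0$ we construct a family of norms on which the following sample sizes give excess risk $1/10$ for linear losses.

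| Privacy | Computation | Sample size |
|---|---|---|
| none | polynomial | $O_\beta(1)$ |
| mutual information | polynomial | $O_\beta(d\log d/I^*)$ |
| differential | unlimited | $O(d/\alpha^2)$ |
| differential | polynomial | $\Omega(d^{2-6\beta}/\alpha^2)$ and $O(d^2/\alpha^2)$ |

On these norms, the cost of differential privacy is essentially squared for efficient procedures, from $d$ to $d^2$.

### 1.3 Outline and techniques

Section 2 defines the model and Section 3 states the results. Section 4 constructs the channels. The owner fits an ellipsoid to the part of $C$ that random probes reveal. The rest of $C$ then has small Gaussian width, so it can be described with little information.

Section 5 proves the lower bounds. In both, every owner believes that she sees a ball with one spike. For the bound on risk we also add a hidden $\ell_r$-hull of the spikes, which makes estimation easy for anyone who knows the whole body. The remaining proofs are in the appendices.

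**Notation.** We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $g$ for a standard Gaussian vector. For a set $K$, let $h_K(y)=\sup_{z\in K}\langle y,z\rangle$ and $w(K)=\mathbb E h_K(g)$. The one-spike body is $C[x]=\operatorname{conv}(B\cup\{\pm x\})$. Logarithms are natural. The symbols $c$, $\lesssim$ and $\asymp$ involve universal constants, and $d$ is always assumed sufficiently large.

## 2 Problem Formulation

### 2.1 Access to the norm

A symmetric convex body $C$ is *admissible* if $B\subset C\subset dB$. Every norm has an admissible unit ball in suitable coordinates. We write $\|\cdot\|$ for the norm of $C$ and take $\Theta=C^\circ\subset B$.

On a query $u\in\mathbb R^d$, the *oracle for $C$* returns a maximizer of $\langle u,\cdot\rangle$ over $C$ and a maximizer over $\Theta$. Ties are broken by least Euclidean length. The oracle thus evaluates the norm, the dual norm, and subgradients of both. Running times refer to exact real arithmetic, with Gaussian sampling and eigendecomposition available.

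### 2.2 Channels

**Definition 1.** Let $p\in[2,\infty]$. A *$q$-query channel of level $I^*$ and radius $M$* is a randomized algorithm that receives $x\in C$, makes at most $q$ oracle calls, and returns $Z\in\mathbb R^d$. For every admissible $C$ and every $x\in C$ it must satisfy

$$
\mathbb E[Z\mid x]=x,\qquad \big(\mathbb E[\|Z\|^p\mid x]\big)^{1/p}\le M,\qquad \sup_P I(X;Z)\le I^*,
$$

where $P$ ranges over the distributions of $X$ on $C$. We write $M_p(d,I^*,q)$ for the infimum of the attainable radii.

For $p=\infty$ the middle condition means $Z\in MC$, which is the constraint of [1].

### 2.3 Protocols and excess risk

Owners hold independent samples $X_1,\dots,X_n$ from a distribution $P$ on $C$ with mean $\bar x$. The loss is $\ell(x,\theta)=\langle x,\theta\rangle$, so the excess risk of $\hat\theta\in\Theta$ is

$$
\epsilon(\hat\theta)=\langle\bar x,\hat\theta\rangle+\|\bar x\|\in[0,2].
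$$

Given an estimate $\hat x$, one oracle call minimizes $\langle\hat x,\cdot\rangle$ over $\Theta$ and yields

$$
\epsilon(\hat\theta)\le2\|\hat x-\bar x\|. \tag{2}
$$

**Definition 2.** A *$q$-query protocol* has a public random seed $U$. Owner $i$ computes a message $Z_i$, in a standard Borel space, from $(X_i,U,Z_1,\dots,Z_{i-1})$. The learner computes $\hat\theta\in\Theta$ from $(U,Z_1,\dots,Z_n)$. Each of these randomized computations makes at most $q$ oracle calls. The protocol is *$\alpha$-differentially private* if, for every admissible $C$ and every history, the law $Q_i^C$ of $Z_i$ satisfies

$$
Q_i^C(\cdot\mid x)\le e^\alpha Q_i^C(\cdot\mid x')\quad\text{for all }x,x'\in C.
$$

Intermediate computations by the learner are covered, since the owners can repeat them from $U$. Throughout, $0<\alpha\le1$.

## 3 Optimal Tradeoffs

### 3.1 Channels with mutual information-based privacy

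**Theorem 1.** *Let $p\in[2,\infty]$, $1/d\le I^*\le1$ and $d^8\le q\le e^d$. Then*

$$
M_p(d,I^*,q)\asymp\min\Big\{\Big(\frac d{I^*}\Big)^{\frac{2p-2}{3p-2}},\ \frac d{\sqrt{I^*\log q}}\Big\}.
$$

*The first term is attained in polynomial time.*

**Remarks.** The case $p=\infty$ is (1). The endpoint $q=e^d$ gives $\sqrt{d/I^*}$ and is essentially a consequence of John's ellipsoid theorem. The content of the theorem lies at smaller $q$.

The exponent increases from $1/2$ at $p=2$ to $2/3$ at $p=\infty$. A variance constraint therefore carries no computational cost, while every stronger moment constraint does. Since the expected-risk bounds for mirror descent use only second moments, Theorem 1 is a statement about channels and gives no lower bound on risk.

### 3.2 Learning under differential privacy

**Theorem 2.** *Let $0<\beta\le1/10$ and $d\ge d_0(\beta)$. There is a family $\mathcal F$ of admissible bodies with the following properties.*

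*(a) For each $C\in\mathcal F$, a non-interactive $\alpha$-differentially private protocol that knows $C$ achieves, for every $P$,*

$$
\mathbb E\,\epsilon(\hat\theta)\le c\sqrt{\frac d{n\alpha^2}}+d^{-\beta^2}.
$$

*(b) Suppose that $n,q\le\exp(d^\beta/3)$ and $n\alpha^2\le10^{-4}d^{2-6\beta}$. Then every $\alpha$-differentially private $q$-query protocol has $\mathbb E\,\epsilon(\hat\theta)\ge1/5$ for some $C\in\mathcal F$ and some $P$.*

*(c) On $\mathcal F$, expected excess risk $1/10$ is attainable in polynomial time with $O_\beta(1)$ non-private samples. It is also attainable in polynomial time with $O_\beta(d\log d/I^*)$ owners whose channels satisfy $\sup_PI(X;Z)\le I^*\le1$.*

The exponent 2 in part (b) cannot be increased.

**Theorem 3.** *There is a non-interactive $\alpha$-differentially private protocol, running in time polynomial in $d$ and $n$, such that $\mathbb E\,\epsilon(\hat\theta)\le cd/(\alpha\sqrt n)$ for every admissible $C$ and every $P$.*

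**Remarks.** The rates in [1] suggest that the two privacy notions behave alike when $I^*\approx\alpha^2$. By parts (b) and (c), efficient protocols can separate them by a factor of nearly $d$. Part (a) shows that on $\mathcal F$ this separation is due to computation.

## 4 Privacy-preserving distributions

The propositions in this section are proved in Appendix A.

### 4.1 Three ingredients

The first ingredient runs the determinant-increasing iteration for the Löwner ellipsoid [14] on random probes only.

**Proposition 1.** *Let $4\log d\le\kappa\le d/2$. With at most $d^2e^\kappa$ oracle calls, and polynomial time per call, one can produce a symmetric, finitely supported distribution $\pi$ on $C\setminus\{0\}$ with the following properties. Its second moment matrix $\Sigma$ is invertible, and $K=\Sigma^{-1/2}C$ lies in $d^3B$. Except with probability $d^{-10}$,*

$$
\mathbb P_g\big(h_K(g)>6d\big)\le2e^{-\kappa},\qquad K\subset\frac{9d}{\sqrt\kappa}B,\qquad w(K)\le15d. \tag{3}
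$$

The second sends a short vector using only the points found.

**Proposition 2.** *Let $\pi$ be symmetric and finitely supported on $\mathbb R^d\setminus\{0\}$, with identity second moment. For $|a|\le1$, define*

$$
f_a(z)=\max\{1,|\langle a,z\rangle|\}+\langle a,z\rangle,\qquad \nu_a=\tfrac12f_a\pi+\big(1-\tfrac12\mathbb E_\pi f_a\big)\delta_0 .
$$

*Then $\nu_a$ is a probability distribution with mean $a/2$, and $D_{\rm kl}(\nu_a\|\nu_0)\le4|a|^2$.*

The third is a known bound on the capacity of a Gaussian channel (see [15]).

**Proposition 3.** *If $X$ takes values in a compact convex set $K$, then $I(X;X+\tau g)\le w(K)/\tau$.*

### 4.2 Proof of the upper bound in Theorem 1

Fix $k\in[1,d]$. The owner applies Proposition 1 with $\kappa=4\log d$, independently of her datum. She then works in the coordinates where $C$ becomes $K$ and $\pi$ has identity second moment. Set

$$
\tau=d/k,\qquad \rho=5d/\sqrt k,\qquad \gamma=I^*/(64k).
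$$

On input $x\in K$ she proceeds as follows.

1. She draws $Y=x+\tau g$. Starting from $0$, she runs $1300d^2$ Frank–Wolfe steps for minimizing $|Y-\cdot|^2$ over $K$, and obtains $W\in K$. She sets $\Delta=x-W$.
2. If $|\Delta|\le\rho$, she draws $z\sim\nu_a$ with $a=\sqrt{I^*}\Delta/(4\rho)$ and sets $V=8\rho z/\sqrt{I^*}$. Otherwise $V$ is the unbiased coordinatewise rounding of $\Delta$, in the original coordinates, to the grid $d^{-1/2}\mathbb Z^d$.
3. She draws $\xi\sim\mathrm{Bernoulli}(\gamma)$ and reports $Z=\xi W/\gamma+V$.

This takes polynomial time and fewer than $d^8$ calls. In both cases of step 2 the conditional mean of $V$ is $\Delta$, so $Z$ is exactly unbiased. Rounding moves $\Delta\in2C$ by at most $1$ in Euclidean length, so $\|V\|\le3$ in the second case. Hence

$$
(\mathbb E\|Z\|^p)^{1/p}\lesssim(k/I^*)^{1-1/p}+d/\sqrt{kI^*}. \tag{4}
$$

We next show that rounding is rare. After $t$ Frank–Wolfe steps, the error in this objective is at most $4\operatorname{diam}(K)^2/(t+2)$ [16]. When (3) holds this is at most $1$, so $|Y-W|^2\le|Y-x|^2+1$. Expanding the square gives

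$$
|\Delta|^2\le2\tau\langle g,W-x\rangle+1\le4\tau h_K(g)+1 .
$$

The right side is at most $\rho^2$ when $h_K(g)\le6d$. For every $x$, rounding therefore has probability at most $3d^{-4}$.

To bound the information, let $A=(\xi,\xi Y)$. Given $\pi$, the report is a function of $(A,V)$, and $\pi$ is independent of $X$. Thus

$$
I(X;Z)\le I(X;A\mid\pi)+I(X,Y,\xi;V\mid\pi).
$$

Proposition 1 gives $\mathbb Ew(K)\le16d$. By Proposition 3, the first term is at most $16\gamma d/\tau=I^*/4$.

The second term is at most the expected divergence of the conditional law of $V$ from any reference law depending only on $\pi$. Choose the mixture with weight $1-d^{-2}$ on the rescaled $\nu_0$ and weight $d^{-2}$ on the uniform distribution over the grid points in $3C$. There are at most $d^{2d}$ such points. Proposition 2 then bounds the second term by

$$
I^*/4+2d^{-2}+3d^{-4}(2d+2)\log d\le I^*/2 .
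$$

So the channel has level $I^*$. The two terms in (4) are equal at

$$
k_0=I^*(d/I^*)^{2p/(3p-2)}\in[d^{1/3},d], \tag{5}
$$

and this choice gives the first term of the theorem.

For the second term, use $\kappa=\frac12\log q$, omit $Y$ and $\xi$, and take $W=0$ and $\rho=9d/\sqrt\kappa$. This needs at most $d^2\sqrt q\le q$ calls. Rounding occurs only if (3) fails, so the same information bound holds. The radius is $O(d/\sqrt{I^*\log q})$. ∎

### 4.3 Differentially private communication

We use a Gaussian form of the half-space mechanism of [1, 2].

**Proposition 4.** *For every $m$ and $\rho$, there is an efficiently samplable $\alpha$-differentially private channel on $\{v\in\mathbb R^m:|v|\le\rho\}$ with the following property. If $\bar Z$ is the average of its outputs on $n$ i.i.d. inputs, then for every norm $\|\cdot\|'$,*

$$
\mathbb E\|\bar Z-\mathbb Ev\|'\le\frac{6\rho\,\mathbb E\|g\|'}{\alpha\sqrt n}.
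$$

## 5 Proofs of the Lower Bounds

Each proof has three steps. We construct a random body, show that the algorithm acts as though the body were simpler, and bound what it can accomplish on the simpler body.

### 5.1 Reduction to a visible body

A query $u\ne0$ to the oracle for an admissible body $C_0$ has two *witnesses*: the vector $u/h_{C_0}(u)$ and the returned maximizer over $C_0^\circ$. Both belong to $C_0^\circ\subset B$.

**Lemma 1.** *Let $C=\operatorname{conv}(C_0\cup H)$, with $H$ compact and symmetric. Run an algorithm with the oracle for $C_0$. If $h_H(y)<1$ for every witness $y$ of this run, then the run with the oracle for $C$, on the same input and coins, is identical.*

*Proof.* The condition at the first witness shows that $u$ exposes the same face of $C$ as of $C_0$. The second witness lies in $C^\circ=C_0^\circ\cap H^\circ$. The face of $C^\circ$ exposed by $u$ is therefore a subset of the corresponding face of $C_0^\circ$, and contains its shortest point. Both answers agree, and we induct on the queries. ∎

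### 5.2 Proof of the lower bound in Theorem 1

#### 5.2.1 Constructing the body

With $k_0$ from (5), let

$$
k=\max\{k_0,\log q\}\in[d^{1/3},d],\qquad \sigma=(20k)^{-1/2},\qquad N=\lceil e^k\rceil .
$$

Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm1\}^d$, and set $C=\operatorname{conv}(B\cup\{\pm\sigma v_j\}_{j\le N})$. Choose a uniform index $J$ and write $v=v_J$.

Run a channel of radius $M$ on the input $\sigma v$ twice, with the same coins. Let $Z$ be its output with the oracle for $C$, and $Z'$ its output with the oracle for $C[\sigma v]$. The witnesses of the second run are independent of the other spikes. Lemma 1 and Hoeffding's inequality give

$$
\mathbb P(Z\ne Z')\le2qN\cdot2e^{-10k}\le8e^{-8k}. \tag{6}
$$

#### 5.2.2 Using the mutual information

Let $v'$ be an independent uniform sign vector. We claim that every measurable $f$ with $|f|\le k/2$ satisfies

$$
\mathbb Ef(Z',v)\le2I^*+\mathbb Ee^{f(Z',v')}-1. \tag{7}
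$$

Indeed, apply the variational formula for mutual information with $v_1,\dots,v_N$ fixed, use $\log t\le t-1$, and average. This gives

$$
\mathbb Ef(Z,v)\le I^*+\frac1N\sum_{j}\mathbb Ee^{f(Z,v_j)}-1 .
$$

By (6), replacing $Z$ with $Z'$ costs at most $8e^{-8k}(k+e^{k/2})$. The index $j=J$ then contributes at most $e^{-k/2}$, and every other $v_j$ is independent of $Z'$. These errors total at most $1/d\le I^*$, which proves (7).

Let $T(z,v)=\langle z,v\rangle/|z|$, with $T(0,v)=0$. Put $t_0=\sqrt k/2$ and $\tilde T=T\,\mathbf 1\{|T|\le t_0\}$. For fixed $z$, the variable $T(z,v')$ is symmetric and $1$-sub-Gaussian. Below, $T$ and $\tilde T$ without arguments are evaluated at $(Z',v)$.

First take $f=\frac k{16}\mathbf 1\{|T(z,v)|>t_0\}$. Then $\mathbb Ee^{f(Z',v')}-1\le2e^{-k/16}\le I^*$, so

$$
\mathbb P(|T|>t_0)\le48I^*/k. \tag{8}
$$

Next let $m(z)=\mathbb E[\tilde T\mid Z'=z]$ and take $f=m(z)\tilde T(z,v)-m(z)^2/2$. We have $|f|\le\frac32t_0^2\le k/2$. By symmetry, for each $z$,

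$$
\mathbb Ee^{m(z)\tilde T(z,v')}\le\mathbb E\cosh\big(m(z)T(z,v')\big)\le e^{m(z)^2/2}.
$$

Since $\mathbb Ef(Z',v)=\frac12\mathbb E\,m(Z')^2$, inequality (7) yields

$$
\mathbb E\,m(Z')^2\le4I^*. \tag{9}
$$

#### 5.2.3 Applying unbiasedness

Let $S$ be the norm of $Z'$ with respect to $C[\sigma v]$. Definition 1, applied to that body, gives $\|S\|_{L^p}\le M$ and $\mathbb E\langle Z',v\rangle=\sigma d$.

The component of $Z'$ orthogonal to $v$ has length $|Z'|\sqrt{1-T^2/d}$, and this is at most $S$. As $t_0\le\sqrt d/2$, it follows that $|Z'|\le2S$ whenever $|T|\le t_0$. In all cases,

$$
|\langle Z',v\rangle|\le S\max\{\sqrt d,\sigma d\}\le5\sigma dS .
$$

Let $E$ be the set of $z$ for which $\mathbb P(|T|>t_0\mid Z'=z)\le1/2$. Then

$$
\mathbb E\big[|Z'|^2\mathbf 1\{Z'\in E\}\big]\le2\,\mathbb E\big[|Z'|^2\mathbf 1\{|T|\le t_0\}\big]\le8M^2.
$$

By (8) and Markov's inequality, the event $F=\{|T|>t_0\}\cup\{Z'\notin E\}$ has probability at most $144I^*/k$. Using (9), Cauchy–Schwarz and Hölder's inequality,

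$$
\begin{aligned}
\sigma d&=\mathbb E\big[|Z'|\,m(Z')\mathbf 1\{Z'\in E\}\big]+\mathbb E\big[\langle Z',v\rangle\mathbf 1_F\big]\\
&\le6M\sqrt{I^*}+5\sigma dM(144I^*/k)^{1-1/p}.
\end{aligned}
$$

Hence $M\gtrsim\min\{d/\sqrt{kI^*},(k/I^*)^{1-1/p}\}$. Since $k\ge k_0$, the minimum is its first term, which equals the bound in the theorem. ∎

### 5.3 Proof of Theorem 2(b)

#### 5.3.1 Constructing the body

Set

$$
r=\frac1{1-\beta},\quad N=\lceil\exp(d^\beta)\rceil,\quad L=d^{2\beta},\quad\sigma=d^{-3\beta},\quad s=\lceil d^{1-4\beta}\rceil .
$$

Let $G$ be a $d\times N$ matrix with independent standard Gaussian columns $g_j$, and independently let $\mu\sim\mathsf N(0,I_d/(16d))$. Define

$$
x_j=\mu+\sigma g_j,\qquad\Lambda=\{\lambda\in\mathbb R^N:\|\lambda\|_r\le1,\ \|\lambda\|_1\le L\},\qquad H=\tfrac\sigma2G\Lambda,
$$

$$
C=\operatorname{conv}\big(B\cup H\cup\{\pm x_j\}_{j\le N}\big).
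$$

The hard population is uniform on $x_1,\dots,x_N$. The spike $x_j$ conceals the nearby part of $H$, so its owner cannot use the oracle to separate $\mu$ from $\sigma g_j$.

Let $\mathcal G$ be the event that the following conditions hold:

1. $0.24\le|\mu|\le0.26$ and $\max_j|g_j|\le2\sqrt d$.
2. $\max_j|\langle\mu,g_j\rangle|\le|\mu|d^\beta/4$ and $|N^{-1}\sum_jg_j|\le1/d$.
3. $\sigma|G\lambda|\le1$ for all $\lambda$ in $\mathcal T=\{\|\lambda\|_2\le s^{\beta-1/2},\ \|\lambda\|_1\le L\}$.

The first two conditions have probability $1-o(1)$ by Gaussian tail bounds. For the third, the Chevet–Gordon inequality [17] states that

$$
\mathbb E\sup_{\mathcal T}|G\lambda|\le\sqrt d\,\sup_{\mathcal T}\|\lambda\|_2+w(\mathcal T).
$$

After multiplication by $\sigma$, the right side is at most $d^{-4\beta^2}+d^{-\beta}\sqrt{2\log(2N)}=o(1)$. Markov's inequality now gives $\mathbb P(\mathcal G)=1-o(1)$.

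We let $\mathcal F$ consist of the bodies obtained on $\mathcal G$. They are admissible by the first condition.

Say that $y$ *detects* $j$ if $|\langle y,g_j\rangle|>d^\beta/4$. On $\mathcal G$, suppose that $y\in C[x_i]^\circ$ detects no $j\ne i$. Then $|\langle y,x_j\rangle|<1$ for $j\neq i$, and $\sigma|\langle y,g_i\rangle|\le3/2$. Since $|\lambda_i|\le1$ on $\Lambda$,

$$
h_H(y)\le\tfrac12\big(\tfrac32+\tfrac14\sigma Ld^\beta\big)=\tfrac78 . \tag{10}
$$

Likewise, if $y\in B$ detects no index, then $h_H(y)\le1/8$ and $|\langle y,x_j\rangle|<1$ for all $j$. In particular $\mu/|\mu|\in\Theta$, so $\|\mu\|\ge0.24$. As $|\bar x-\mu|\le1/d$, on $\mathcal G$ we have

$$
\epsilon(\hat\theta)\ge\langle\mu,\hat\theta\rangle+0.24-2/d. \tag{11}
$$

#### 5.3.2 Removing the oracle

The owners draw distinct indices with probability at least $1-n^2/N=1-o(1)$. Excess risk is nonnegative and the construction is symmetric in the indices, so we may assume that owner $i$ holds $x_i$.

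We build a reference experiment whose channels do not depend on $(\mu,G)$. Fix a history and a vector $x$ with $|x|\le d$. Let

$$
\nu_i=Q_i^B(\cdot\mid0),\qquad\nu_{i,x}=Q_i^{C[x]}(\cdot\mid0).
$$

Privacy on $C[x]$ gives $Q_i^{C[x]}(\cdot\mid x)=f\nu_{i,x}$ for a jointly measurable density $f$ with values in $[e^{-\alpha},e^\alpha]$. Define

$$
\tilde Q_i(\cdot\mid x)=\frac{f\nu_i}{\int f\,d\nu_i},
$$

and put $\tilde Q_i(\cdot\mid x)=\nu_i$ when $|x|>d$. The density $\psi_i(\cdot\mid x)$ of $\tilde Q_i$ with respect to $\nu_i$ lies in $[e^{-2\alpha},e^{2\alpha}]$. Changing the base measure and renormalizing each cost at most $e\|\nu_i-\nu_{i,x}\|_1$ in $L^1$ distance. Therefore

$$
\big\|\tilde Q_i(\cdot\mid x)-Q_i^{C[x]}(\cdot\mid x)\big\|_{\rm TV}\le2e\|\nu_i-\nu_{i,x}\|_{\rm TV}. \tag{12}
$$

In the *reference experiment*, owner $i$ samples from $\tilde Q_i(\cdot\mid x_i)$ and the learner uses the oracle for $B$.

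**Lemma 2.** *Restricted to $\mathcal G$, the laws of $(\mu,G,\hat\theta)$ in the true and reference experiments differ by $o(1)$ in total variation.*

*Proof.* Couple the experiments one step at a time. Their distance is at most the sum of the one-step distances, averaged over histories of the reference experiment. By Lemma 1, (10) and (12), this sum is at most $2e$ times the sum of the probabilities of the following events, for runs with fresh coins:

- Owner $i$, with input $x_i$ and oracle $C[x_i]$, has a witness that detects some $j\ne i$.
- Owner $i$, with input $0$ and oracle $B$, has a witness that detects $i$.
- The learner, with oracle $B$, has a witness that detects some $j$.

Fix a witness and the index $j$ against which it is tested. In every case, the witness is determined by the history, the fresh coins, $\mu$, and the columns other than $g_j$.

Condition on these variables. In the reference experiment, $g_j$ enters the likelihood of the history at most through the factor $\psi_j(Z_j\mid x_j)$. Its conditional density is therefore at most $e^{4\alpha}$ times the Gaussian density. Detection has probability at most $2e^4\exp(-d^{2\beta}/32)$. There are at most $2(2n+1)qN=\exp(O(d^\beta))$ pairs to consider, and a union bound completes the proof. ∎

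#### 5.3.3 Bounding the information

The reference experiment is a locally private Gaussian location problem. We apply the Fisher information argument of Barnes, Chen and Özgür [18]; see also [19].

Given $\mu$, the transcript has density

$$
p_\mu=\prod_{i=1}^n\mathbb E_g\,\psi_i(Z_i\mid\mu+\sigma g)
$$

with respect to the law in which each $Z_i$ is drawn from $\nu_i$. That law does not depend on $\mu$. The gradient in $\mu$ of the $i$th factor is $\sigma^{-1}\mathbb E_g[(\psi_i-1)g]$, which has length at most $(e^{2\alpha}-1)/\sigma$. Thus $\nabla\log p_\mu$ is a sum of $n$ martingale differences, each of length at most

$$
e^{2\alpha}(e^{2\alpha}-1)/\sigma\le48\alpha/\sigma .
$$

Since $|\hat\theta|\le1$, Gaussian integration by parts in $\mu$ gives

$$
\big|\mathbb E\langle\mu,\hat\theta\rangle\big|=\frac1{16d}\big|\mathbb E\langle\nabla\log p_\mu,\hat\theta\rangle\big|\le\frac{3\alpha\sqrt n}{\sigma d}\le0.03 .
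$$

Restricting to $\mathcal G$ changes this expectation by $o(1)$, because $\mathbb E|\mu|^2=1/16$. By Lemma 2 and (11), the true excess risk averaged over $\mathcal G$ is at least $0.21-o(1)$. Some member of $\mathcal F$ therefore has expected excess risk at least $1/5$. ∎

## 6 Discussion

We have shown that the optimal tradeoffs for local privacy can be out of reach of efficient procedures, even when optimization over the relevant sets is free. An owner cannot imitate data that she is unable to find. Mutual information lets her compensate by occasionally describing her own datum, which leads to the exponent $2/3$. Differential privacy forbids such disclosures, and nearly a further factor of $d$ in sample size can be lost.

Several questions remain. Our bodies are random and are presented by oracles, and we do not know whether similar gaps hold for norms with short descriptions. Theorem 2 concerns constant accuracy and owners who speak once. The worst-case gap as the accuracy tends to zero is open, as is the analogue of Theorem 1 for $I^*>1$.

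## Appendix A: Calculations for the Sampling Strategies

### A.1 Proof of Proposition 1

Start with $\pi$ uniform on $\{\pm e_i\}$. A *probe* draws $g$ and obtains the maximizer $z$ of $\langle\Sigma^{-1/2}g,\cdot\rangle$ over $C$. Call the probe *long* if $z^\top\Sigma^{-1}z>8d$. After a long probe, replace $\pi$ by

$$
\Big(1-\frac1{2d}\Big)\pi+\frac1{2d}\,\mathrm{Uniform}\{\pm z\}.
$$

Stop after $\lceil20e^\kappa\log d\rceil$ consecutive probes that are not long.

Each update multiplies $\det\Sigma$ by at least $5(1-\frac1{2d})^d\ge5/2$. The determinant starts at $d^{-d}$ and never exceeds $d^{2d}$, so there are at most $4d\log d$ updates. This gives the bound on the number of calls. It also gives $\Sigma\succeq2^{-4\log d}d^{-1}I_d\succeq d^{-4}I_d$, and hence $K\subset d^3B$.

The chance of stopping in a state where long probes have probability above $e^{-\kappa}$ is at most $(4d\log d+1)d^{-20}\le d^{-10}$. Suppose this does not happen. A probe that is not long satisfies $h_K(g)\le\sqrt{8d}\,|g|$, and $\mathbb P(|g|>2\sqrt d)\le e^{-d/2}\le e^{-\kappa}$. The first claim in (3) follows.

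Let $R=\max_{x\in K}|x|$. By symmetry of $K$, we have $h_K(g)\ge R|\zeta|$ for a standard normal $\zeta$. Using $\mathbb P(\zeta>t)\ge e^{-t^2}/4$, we obtain $(6d/R)^2\ge\kappa-\log4\ge\kappa/2$. This is the second claim.

Finally, $h_K(g)$ has median at most $6d$, and its standard deviation is at most $R$ by the Gaussian Poincaré inequality. Hence $w(K)\le6d+R\le15d$. ∎

### A.2 Proof of Proposition 2

We have $f_a\ge0$ and $\mathbb E_\pi f_a\le1+|a|\le2$, so $\nu_a$ is a probability distribution. The even part of $f_a$ does not affect the mean, and the odd part contributes $a/2$. Since $|f_a(z)-1|\le2|\langle a,z\rangle|$,

$$
D_{\rm kl}(\nu_a\|\nu_0)\le\chi^2(\nu_a\|\nu_0)=\tfrac12\mathbb E_\pi(f_a-1)^2+\tfrac12(\mathbb E_\pi f_a-1)^2\le4|a|^2 .\qquad∎
$$

### A.3 Proof of Proposition 3

The Euclidean projection $\hat x$ of $X+u^{-1/2}g$ onto $K$ satisfies $|\hat x-X|^2\le u^{-1/2}\langle g,\hat x-X\rangle$. The minimum mean-square error at signal-to-noise ratio $u$ is therefore at most $u^{-1/2}w(K)$. The identity

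$$
I(X;X+\tau g)=\frac12\int_0^{1/\tau^2}\mathrm{mmse}(u)\,du
$$

of [20] gives the claim. ∎

### A.4 Proof of Proposition 4

Choose a random unit vector $\tilde v$ with mean $v/\rho$, by attaching a random sign to the direction of $v$ (any direction if $v=0$). Draw $g$. Let $\varsigma=\operatorname{sign}\langle g,\tilde v\rangle$ with probability $e^\alpha/(1+e^\alpha)$, and let $\varsigma$ be the opposite sign otherwise. Report

$$
Z=\rho\sqrt{\pi/2}\,\coth(\alpha/2)\,\varsigma g,
$$

where $\pi$ is here the numerical constant.

The density of $\varsigma g$ relative to the Gaussian lies between $2/(1+e^\alpha)$ and $2e^\alpha/(1+e^\alpha)$, which proves privacy. A direct calculation gives $\mathbb E[Z\mid v]=v$.

Multiplying $\varsigma g$ by an independent uniform sign produces a standard Gaussian. Symmetrization therefore bounds the error by $2\rho\sqrt{\pi/2}\coth(\alpha/2)\,\mathbb E\|g\|'/\sqrt n$. This is at most the stated bound when $\alpha\le1$. ∎

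## Appendix B: Achievability

### B.1 Proof of Theorem 2(a)

We may assume $n\alpha^2\ge d$, since the bound is trivial otherwise. Every generator of $C$, and hence every $x\in C$, can be written as $b_0+\sigma G\lambda$ with $|b_0|\le1$ and $\lambda\in\Lambda$.

Remove the $s$ entries of $\lambda$ that are largest in absolute value. The remainder has Euclidean length at most $s^{1/2-1/r}=s^{\beta-1/2}$, so it lies in $\mathcal T$. By the third condition in $\mathcal G$,

$$
x=b+\sigma G\sum_{t=0}^{\lfloor\log_2s\rfloor}\lambda^t,\qquad|b|\le2, \tag{13}
$$

where $\lambda^t$ keeps the removed entries whose ranks lie in $[2^t,2^{t+1})$. There are at most $2^t\le s$ of these, each of size at most $2^{-t/r}$. Thus

$$
\|\lambda^t\|_1\le2^{t\beta},\qquad\|\lambda^t\|_2\le\sqrt s\,2^{-t/r}.
$$

Half of the owners report $b$ through Proposition 4. The resulting expected error is $O(\sqrt{d/(n\alpha^2)})$ in the Euclidean norm, and hence also in $\|\cdot\|$.

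The other owners are divided equally among the values of $t$ and report $\lambda^t$. Proposition 4 estimates $\mathbb E\lambda^t$ with expected $\ell_\infty$ error at most $2^{-t/r}\eta$, where

$$
\eta\lesssim\sqrt{\frac{s\log N\log d}{n\alpha^2}}\lesssim\sqrt{d^{-3\beta}\log d}.
$$

Replace the estimate by an $\ell_\infty$-nearest point in the $\ell_1$-ball of radius $2^{t\beta}$. This at most doubles the $\ell_\infty$ error. The new error $e^t$ satisfies $\|e^t\|_1\le2\cdot2^{t\beta}\le2d^\beta$. The interpolation inequality $\|e\|_r\le\|e\|_1^{1-\beta}\|e\|_\infty^\beta$ and Jensen's inequality then give $\mathbb E\|e^t\|_r\le2\eta^\beta$.

Because $H\subset C$, every $e\in\mathbb R^N$ satisfies

$$
\|\sigma Ge\|\le2\max\{\|e\|_r,\ \|e\|_1/L\}. \tag{14}
$$

The values of $t$ together contribute $O((\eta^\beta+d^{-\beta})\log d)$. This is at most $d^{-\beta^2}/2$ for large $d$, and (2) finishes the proof. ∎

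### B.2 Proof of Theorem 2(c)

In (13), the vector $\lambda'=\sum_t\lambda^t$ has $\|\lambda'\|_r\le1$ and $\|\lambda'\|_1\le s^\beta\le d^\beta$. For independent uniform signs $\varepsilon_i$ and $r\le2$,

$$
\mathbb E\Big\|\sum_i\varepsilon_i\lambda_i'\Big\|_r^r\le\sum_i\|\lambda_i'\|_r^r .
$$

By symmetrization, the average of $m$ independent copies of $\lambda'$ has expected $\ell_r$ error at most $2m^{-\beta}$. By (13) and (14), the ordinary sample mean of $m$ data then has expected error at most $6m^{-\beta}+4d^{-\beta}$ in $\|\cdot\|$. Computing it requires no knowledge of the decomposition, so (2) proves the non-private claim.

For the private claim, each owner independently reports $x+g/d$ with probability $I^*/(2d\log d)$ and otherwise stays silent. Since $|x|\le d$, the Gaussian channel has capacity at most $\frac d2\log(1+d^3)\le2d\log d$. The information is therefore at most $I^*$.

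With $O_\beta(d\log d/I^*)$ owners, the required constant number of reports arrives with probability at least $0.99$. The added noise contributes at most $d^{-1/2}$ to the expected error of their average, and (2) again applies. ∎

### B.3 Proof of Theorem 3

We use the ellipsoid of Lewis [21], which can be found by convex programming [22]. On positive definite matrices, consider the concave function

$$
F(T)=\log\det T-d\,\mathbb E\|Tg\| .
$$

It attains its maximum by coercivity. Suppose that $F(T)\ge\max F-1$. Comparing $T$ with $T/2$ gives $\mathbb E\|Tg\|\le2\log2+2/d\le2$.

For $x\in C$, compare $T$ with $T'=(T^2+xx^\top/d^2)^{1/2}$. The vector $T'g$ has the law of $Tg+\zeta x/d$, with $\zeta$ an independent standard normal. So $\mathbb E\|T'g\|\le\mathbb E\|Tg\|+1/d$, and the determinant formula for a rank-one update gives $\frac12\log(1+|T^{-1}x|^2/d^2)\le2$. In summary,

$$
\mathbb E\|Tg\|\le2,\qquad|T^{-1}x|\le8d\quad\text{for all }x\in C. \tag{15}
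$$

By (15) and admissibility, the maximizer of $F$ has eigenvalues in $[1/(8d),3d]$. This set of matrices has polynomial diameter. On it, one oracle call provides an unbiased supergradient of $F$ with polynomially bounded second moment.

Projected stochastic gradient ascent with averaging thus has expected error at most $\mathrm{poly}(d)/\sqrt t$ after $t$ steps [23]. By Markov's inequality, $\mathrm{poly}(d,n)$ steps produce a matrix $T$ satisfying (15) with probability at least $1-1/n$.

All parties compute this $T$ from the public seed. Each owner clips $T^{-1}x$ to length $8d$ and applies Proposition 4, so privacy holds for every value of the seed. When (15) holds, clipping has no effect. Proposition 4, with the norm $\|T\cdot\|$, then gives $\mathbb E\|T\bar Z-\bar x\|\le96d/(\alpha\sqrt n)$. By (2),

$$
\mathbb E\,\epsilon(\hat\theta)\le\frac{192\,d}{\alpha\sqrt n}+\frac2n .\qquad∎
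$$
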